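Claude

*Autonomous unpublished manuscript*

Gene expression

# The least bias of a conservative null proportion estimator under a variance constraint

## ABSTRACT

**Motivation:** Estimating the false discovery rate (FDR) requires a conservative estimate of the proportion $\pi_0$ of unmodified genes. The location based estimator (LBE) is tuned by fixing a threshold $l$ for the worst-case variance and taking the least biased member of a family that respects it. We ask what this rule selects when every conservative estimator may compete. Since the bias depends on the unknown density of the $P$-values, it is not clear that a winner exists.

**Results:** For $m$ independent $P$-values with a common non-increasing density $f$, and $1/m\le l\le 1$, we give an explicit lower bound on the expectation of every competitor. A single estimator attains it simultaneously at all $f$ with $f(1)>0$, up to a remainder of order $\sqrt{l\{2+\ln(1/l)\}/f(1)}$. The order in $l$ cannot be improved as $l\to0$. This estimator is conservative, respects the variance threshold and gives plug-in FDR control in finite samples. At the variance bound of any fixed LBE, its limiting bias is strictly smaller than that of LBE at every non-uniform $f$.

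## 1 INTRODUCTION

When thousands of genes are tested together, errors are usually measured by the FDR of Benjamini and Hochberg (1995). Its estimation involves the probability $\pi_0$ that a gene is unmodified. The $P$-values identify only an upper bound for $\pi_0$, and an estimator that is too small makes the discoveries look more reliable than they are. One therefore wants an estimator whose bias is non-negative but small.

Dalmasso *et al.* (2005) proposed to average transformed $P$-values. Their estimator LBE uses $\{-\ln(1-p)\}^n/n!$. Its bias decreases with $n$ at every non-increasing density, while its worst-case variance increases. They recommended the largest $n$ for which this variance stays below a chosen threshold. This rule solves an optimization problem within one family. Outside the family, bias functions cross, and one might expect each density to call for its own estimator.

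Later work has used other criteria. Neuvial (2013) obtained convergence rates for kernel estimators, including that of Storey (2002), under smoothness conditions near 1. Nguyen and Matias (2014) studied efficiency, showing that a parametric quadratic risk requires the alternative density to vanish on a set of positive measure. Meah and Döhler (2023) proved plug-in FDR control for averages of bounded non-decreasing transformations, and Ignatiadis *et al.* (2026) gave small uniform improvements of such procedures. Gao and Roquain (2026) calibrated the minimum of Storey's estimators and proved FDR control and asymptotic power optimality. These results do not determine the least bias compatible with a given variance.

The closest general results are those of Low (1995), who determined the trade-off between worst-case bias and variance for linear functionals in Gaussian white noise, and the lower bounds of Derumigny and Schmidt-Hieber (2023). Our lower bound starts from their type of information inequality. The new results are that one estimator reaches the bound at all densities together, while meeting the constraints exactly, and the order of the price paid for this simultaneity.

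Section 2 states the problem and Section 3 gives the lower bound. Section 4 presents the estimator and its optimality. Section 5 compares it with existing estimators, and a discussion follows. Proofs are in the Appendix.

## 2 GENERAL FRAMEWORK FOR ESTIMATORS WITH A BOUNDED VARIANCE

Unless stated otherwise, $p_1,\dots,p_m$ are independent with density

$$f=\pi_0+(1-\pi_0)f_1,$$

where $f$ belongs to the set $\mathcal F$ of non-increasing densities on $[0,1]$. We write $f(1)$ for the limit of $f$ at 1, which is the largest $\pi_0$ compatible with $f$. Throughout,

$$1/m\le l\le1,\qquad \sigma=\sqrt{ml}\ge1,\qquad L=2+\ln(1/l).$$

Let $\mathcal C(l)$ be the class of all estimators $T=T(p_1,\dots,p_m)$ such that

$$E_f(T)\ge f(1)\quad\text{and}\quad \mathrm{Var}_f(T)\le l\qquad\text{for every }f\in\mathcal F. \tag{1}$$

This class contains $T_\varphi=m^{-1}\sum_i\varphi(p_i)$ whenever

$$\varphi\ge0\text{ is non-decreasing},\qquad \int\varphi=1,\qquad \int(\varphi-1)^2\le\sigma^2. \tag{2}$$

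Indeed, $\int\varphi f\ge f(1)$. Also, since $\sigma\ge1$, the function $(\varphi-1)^2-\sigma^2$ is non-positive up to some point $p_0>0$ and positive afterwards. Hence

$$\int\{(\varphi-1)^2-\sigma^2\}f\le f(p_0)\int\{(\varphi-1)^2-\sigma^2\}\le0. \tag{3}$$

LBE corresponds to $\varphi_n(p)=\{-\ln(1-p)\}^n/n!$, with $\sigma_n^2=\binom{2n}{n}-1$. Storey's estimator with $\lambda\ge1/2$ corresponds to $\varphi=1_{(\lambda,1]}/(1-\lambda)$, with $\sigma^2=\lambda/(1-\lambda)$. The class also contains every non-linear or data-tuned estimator that satisfies (1).

## 3 A GENERAL LOWER BOUND

Let $A(f,g)=\arccos\int\sqrt{fg}$ be the angle between $\sqrt f$ and $\sqrt g$. We use the same notation for probability vectors. Define

$$\Psi_\sigma(f)=\sup_{g\in\mathcal F}\{g(1)-2\sigma A(f,g)\}. \tag{4}$$

**Theorem 1.** *For every $T\in\mathcal C(l)$ and $f\in\mathcal F$, $E_f(T)\ge\Psi_\sigma(f)$. Moreover, writing $f\vee u=\max(f,u)$,*

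$$\Psi_\sigma(f)=\sup_{u>0}\left\{\frac{u}{\int f\vee u}-2\sigma\arccos\frac{\int\sqrt{f\,(f\vee u)}}{\sqrt{\int f\vee u}}\right\}. \tag{5}$$

The variance constraint makes $f\mapsto E_f(T)$ a $2\sigma$-Lipschitz function for the distance $A$. Among such functions lying above $f(1)$ there is a smallest one, namely $\Psi_\sigma$. This envelope is classical (McShane, 1934), and Lipschitz extensions play a similar role in private estimation (Kasiviswanathan *et al.*, 2013). The difficulty is to find a member of $\mathcal C(l)$ whose expectation follows it everywhere.

## 4 PROPOSED ESTIMATOR

Let $K=\lceil\sqrt m\rceil$, $w=2/\{K(K+1)\}$ and $s_j=wj(j+1)/2$. Divide $[0,1]$ into the bins $I_j=(1-s_j,1-s_{j-1}]$, $j=1,\dots,K$, placing 0 in $I_K$. The bins are thus numbered from the right, and $I_j$ has length $jw$. For probability vectors $q,q'$ on the bins, put

$$\theta(q)=\min_j\frac{q_1+\dots+q_j}{s_j},\qquad \Phi(q)=\max_{q'}\{\theta(q')-2\sigma A(q,q')\}. \tag{6}$$

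Here $\theta$ is the minimum of Storey's functionals, as used by Gao and Roquain (2026). Its envelope $\Phi$ takes values in $[0,1]$ and is $2\sigma$-Lipschitz.

Let $N_j$ be the number of $P$-values in $I_j$. Given the data, let $Q$ have the Dirichlet distribution with parameters $N_1+1,\dots,N_K+1$. The proposed estimator is

$$\hat\pi_0=\tilde\pi_0+b,\qquad \tilde\pi_0=E\{\Phi(Q)\mid p_1,\dots,p_m\}. \tag{7}$$

The constant $b=b(m,l)$ is the smallest non-negative number such that, for $k=0,\dots,m-1$,

$$E\{1/(\tilde\pi_0+b)\}\le m/(k+1) \tag{8}$$

when $k$ of the $P$-values are independent uniforms and the others equal zero. This is the usual least favourable calibration (Benjamini *et al.*, 2006; Gao and Roquain, 2026).

The average in (7) is a version of the Bayesian bootstrap (Rubin, 1981). It is used because it turns a Lipschitz bound into a variance bound with no loss in the constant.

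**Lemma.** *Let $\Phi$ be any function on the simplex with $|\Phi(q)-\Phi(q')|\le2\sigma A(q,q')$. For independent $P$-values with arbitrary distributions, $\mathrm{Var}(\tilde\pi_0)\le\sigma^2/(m+K-1)$.*

**Theorem 2.** *Let $1/m\le l\le1$ and let the $P$-values be independent.*

*(i) Whatever their distributions, $\mathrm{Var}(\hat\pi_0)\le l$.*

*(ii) If $m_0$ null hypotheses are true and their $P$-values are uniform, then $E(\hat\pi_0)\ge m_0/m$, and the Benjamini–Hochberg procedure at level $\alpha/\hat\pi_0$ has FDR at most $\alpha$.*

*(iii) The estimator belongs to $\mathcal C(l)$. There is an absolute constant $C$ such that, for every $f\in\mathcal F$ with $f(1)>0$,*

$$\Psi_\sigma(f)\le\inf_{T\in\mathcal C(l)}E_f(T)\le E_f(\hat\pi_0)\le\Psi_\sigma(f)+C\sqrt{\frac{lL}{f(1)}}. \tag{9}$$

The competitor in (9) may be chosen with knowledge of $f$, whereas $\hat\pi_0$ depends only on $m$ and $l$. The next theorem shows that the remainder, including its logarithm, is unavoidable.

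**Theorem 3.** *There are absolute constants $c_0,l_0>0$ with the following property. If $1/m\le l\le l_0$ and $T\in\mathcal C(l)$, there are $f\in\mathcal F$ with $f(1)\ge1/2$ and $\varphi$ satisfying (2) such that*

$$E_f(T)\ge E_f(T_\varphi)+c_0\sqrt{lL}.$$

Thus, over densities with $f(1)\ge1/2$, the smallest worst-case excess over the best competitor has order $\sqrt{l\ln(1/l)}$ for small $l$, uniformly in $m\ge1/l$.

**Corollary.** *Fix $\sigma\ge1$ and take $l=\sigma^2/m$. As $m\to\infty$, $E_f(\hat\pi_0)\to\Psi_\sigma(f)$ uniformly over $\mathcal F$. For every $n\ge1$ and every non-uniform $f\in\mathcal F$, $\Psi_{\sigma_n}(f)<E_f(T_{\varphi_n})$.*

## 5 EXAMPLES

First let $f_1$ be uniform on $[0,1-h]$, with $0<h\le1/2$. The densities proportional to $f\vee u$ have the same form as $f$, with $\pi_0$ replaced by some $c\in[\pi_0,1]$. Their angle with $f$ is $\arcsin\sqrt{ch}-\arcsin\sqrt{\pi_0h}$. The objective in (4) is convex in $\arcsin\sqrt{ch}\le\pi/4$, so it is largest at an endpoint:

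$$\Psi_\sigma(f)=\max\left\{\pi_0,\ 1-2\sigma\left(\arcsin\sqrt h-\arcsin\sqrt{\pi_0h}\right)\right\}.$$

Table 1 compares this limit with estimators having the same variance bound. By the Cauchy–Schwarz inequality, (2) implies $E_f(T_\varphi)\ge1-\sigma\|f-1\|_2$. In the tabulated cases this value is attained by $\varphi=1+\sigma(1-f)/\|f-1\|_2$. The proposed estimator therefore improves, in the limit, even on the best transformation chosen with knowledge of $f$.

**Table 1.** Expectations as $m\to\infty$ under the variance bound $\sigma^2/m$, computed from closed formulas

| $\sigma^2$ | $h$ | $\pi_0$ | Storey | LBE | Best $\varphi$ for $f$ | Proposed |
|---|---|---|---|---|---|---|
| 1 | 0.25 | 0.2 | 0.733 | 0.630 | 0.538 | 0.404 |
| | | 0.5 | 0.833 | 0.769 | 0.711 | 0.676 |
| | | 0.8 | 0.933 | 0.908 | 0.885 | 0.880 |
| 5 | 0.05 | 0.2 | 0.789 | 0.685 | 0.590 | 0.439 |
| | | 0.5 | 0.868 | 0.803 | 0.744 | 0.702 |
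| | | 0.8 | 0.947 | 0.921 | 0.897 | 0.892 |

The second example covers densities that behave like a power near 1. Two-sided Gaussian tests with a fixed effect size have $k=2$.

**Proposition.** *Let $f\in\mathcal F$ satisfy $f(1)>0$ and $f(1-x)-f(1)\sim\beta x^k$ as $x\to0$, with $\beta,k>0$. As $\sigma\to\infty$ and $n\to\infty$, respectively,*

$$\Psi_\sigma(f)-f(1)\sim\frac{\beta}{2k+1}\left(\frac{2k+2}{2k+1}\,\frac{f(1)}{\sigma^2}\right)^{k},\qquad E_f(T_{\varphi_n})-f(1)\sim\frac{\beta}{(k+1)^{n+1}}.$$

For $k=2$, the least excess over $f(1)$ has order $\sigma^{-4}$, while that of LBE is $\sigma_n^{-\log_2 3+o(1)}$. The order $\sigma^{-2k}$ is the familiar one for kernel estimators (Neuvial, 2013). The proposition gives the best constant over all conservative estimators, when $m\to\infty$ first.

## 6 DISCUSSION

The rule used to tune LBE has a solution among all conservative estimators, up to a remainder that no estimator can avoid. Crossing bias functions arise from restricting attention to fixed transformations. When the variance bound is $\sigma^2/m$ with $\sigma\ge1$ fixed, no compromise between alternatives is needed in the limit.

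The remainder in (9) is larger than the standard error $\sqrt l$, so the result is informative when bias dominates sampling error. This is the large-sample situation of any fixed LBE at a non-uniform density. Our constants are large and have not been optimized, and we make no claim of superiority at a particular microarray size. Independence is used throughout. We do not know whether the factor $f(1)^{-1/2}$ in (9) is necessary.

## APPENDIX

Let $Z_1,\dots,Z_m,Z'_1,\dots,Z'_K$ be independent standard exponential variables, independent of the data. We represent $Q$ as

$$Q=G/S,\qquad G_j=Z'_j+\sum_{i:\,p_i\in I_j}Z_i,\qquad S=\sum_jG_j.$$

Then $S$ is Gamma$(m+K)$ and is independent of the pair formed by the data and $Q$. We set $J=\lceil l^{-1/2}\rceil\le K$ and note that $1/(3m)\le w\le2/m$.

### 7.1 Proof of Theorem 1

(1) We first show that, for $T\in\mathcal C(l)$ and $f,g\in\mathcal F$,

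$$|E_f(T)-E_g(T)|\le2\sigma A(f,g). \tag{10}$$

This is an instance of the path inequality of Derumigny and Schmidt-Hieber (2023), whose short proof we include.

Let $\mathbf f,\mathbf g$ be the joint densities, $\varepsilon=A(f,g)$, $\Delta=E_f(T)-E_g(T)$, and $t$ the midpoint of the two expectations. Then

$$\Delta=\int(T-t)(\sqrt{\mathbf f}+\sqrt{\mathbf g})(\sqrt{\mathbf f}-\sqrt{\mathbf g}),\qquad \int(\sqrt{\mathbf f}-\sqrt{\mathbf g})^2=2-2\cos^m\varepsilon\le m\varepsilon^2.$$

The Cauchy–Schwarz inequality gives $\Delta^2\le(4l+\Delta^2)m\varepsilon^2$. So $|\Delta|\le2\sigma\varepsilon/\sqrt{1-m\varepsilon^2}$ when $m\varepsilon^2<1$.

The great circle arc from $\sqrt f$ to $\sqrt g$ consists of non-negative combinations of these functions, whose squares lie in $\mathcal F$. Apply the last bound on equal subarcs, add, and let their number tend to infinity. This proves (10). With $E_g(T)\ge g(1)$, it gives $E_f(T)\ge\Psi_\sigma(f)$.

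(2) For $0<c<1$, choose $\kappa\in(0,1]$ such that $g=\max(c,\kappa f)$ is a density. Then $g\in\mathcal F$. Put

$$\chi=\sqrt{f/g},\qquad a=\kappa^{-1/2}-\chi,\qquad \bar a=\int a,\qquad A_c=A(f,g),\qquad \rho=\cos A_c.$$

The function $a$ is non-negative and non-decreasing, and $g=c$ wherever $a>0$. Hence

$$\rho=\int\chi g=\kappa^{-1/2}-c\bar a. \tag{11}$$

Every density $g'\ge c$ satisfies $\int\chi g'\le\kappa^{-1/2}-c\bar a=\rho$. Therefore

$$2\int\sqrt{fg'}=2\int\chi\sqrt{gg'}\le\int\chi g+\int\chi g'\le2\rho.$$

So $g$ is nearest to $f$ among densities bounded below by $c$. It follows that $\Psi_\sigma(f)=\sup_{0<c<1}(c-2\sigma A_c)$, the values $c=0,1$ being covered by limits. Substituting $u=c/\kappa$ gives (5). ∎

### 7.2 Proof of the lemma

Put $F(G)=\Phi(G/S)$. This function is bounded and locally Lipschitz on $(0,\infty)^K$. As a function of the vector $\sqrt G$, its gradient has norm at most $2\sigma/\sqrt S$. Thus, almost everywhere,

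$$\sum_jG_j(\partial_jF)^2\le\sigma^2/S.$$

Condition on the data. Let $T_i$ be $\tilde\pi_0$ computed without $p_i$, keeping the bins and $\Phi$ unchanged. The Gamma densities satisfy $\gamma_{r+1}'=\gamma_r-\gamma_{r+1}$. If $p_i\in I_j$, then $N_j\ge1$, and integration by parts gives

$$\tilde\pi_0-T_i=E(\partial_jF).$$

The derivative is integrable because $|\partial_jF|\le\sigma/G_j$ and $E(1/G_j)=1/N_j$. By the Cauchy–Schwarz inequality, $N_j\{E(\partial_jF)\}^2\le E\{G_j(\partial_jF)^2\}$. Consequently,

$$\sum_i(\tilde\pi_0-T_i)^2\le\sigma^2E(1/S)=\frac{\sigma^2}{m+K-1}.$$

For independent observations, the Efron–Stein inequality states that $\mathrm{Var}(T)\le\sum_iE(T-T_i)^2$ whenever $T_i$ does not depend on the $i$th observation (Boucheron *et al.*, 2013, Theorem 3.1). The lemma follows. ∎

### 7.3 Proof of Theorem 2(i) and (ii)

Part (i) follows from the lemma.

For (ii), we first check that $\hat\pi_0$ is non-decreasing in each $P$-value. With the exponential variables fixed, increasing $p_i$ moves a fraction of one coordinate of $Q$ to a bin of smaller index, or leaves $Q$ unchanged. Move the same fraction of that coordinate in the maximizer $q'$ of (6). This cannot decrease $\theta(q')$. Nor can it decrease $\sum_j\sqrt{Q_jq'_j}$, since $(x,y)\mapsto\sqrt{xy}$ is homogeneous and superadditive. So $\Phi(Q)$ does not decrease.

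For independent $P$-values with uniform nulls and a positive non-decreasing estimator, Blanchard and Roquain (2009, Theorem 11) give

$$\mathrm{FDR}\le\frac\alpha m\sum_{i\text{ null}}E\{1/\hat\pi_0^{(i)}\},$$

where $\hat\pi_0^{(i)}$ is computed with $p_i$ replaced by zero. Monotonicity and (8), with $k=m_0-1$, bound each expectation by $m/m_0$. This proves FDR control, and Jensen's inequality gives $E(\hat\pi_0)\ge m_0/m$. The case $m_0=0$ is trivial.

Finally, write $f$ as a mixture with $\pi_0=f(1)$ and condition on the labels. This gives $E_f(\hat\pi_0)\ge f(1)$, so $\hat\pi_0\in\mathcal C(l)$. ∎

Part (iii) follows from Theorem 1 and the next two bounds.

### 7.4 Proof of $E_f(\tilde\pi_0)\le\Psi_\sigma(f)+57\sqrt{lL/f(1)}$

Put $B=f(1)^{-1/2}\ge1$, $\eta=B\sqrt{L/m}$ and $\delta=11B\sqrt l$. Fix $0<c<1$, use the notation of Section 7.1, and let $\tau=1/\chi$.

(1) *Discretization.* The function $\tau$ is non-decreasing, with $\sqrt\kappa\le\tau\le B$ and $\int\tau f=\rho$. Also,

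$$\int(\tau-\rho)^2f=\int(\chi-\rho)^2g=\sin^2A_c. \tag{12}$$

Both $f$ and $g$ are at least $f(1)$, since $g=f$ when $c<f(1)$. Hence $\tau-\rho$ and $\chi-\rho$ have $L^2[0,1]$ norms at most $B\sin A_c$.

Set $\tau_j=\tau(1-s_j)$ for $0\le j<K$, and $\tau_K=\sqrt\kappa$. Put $\chi_j=1/\tau_j$ and $a_j=\kappa^{-1/2}-\chi_j$, so that $a_j$ decreases to $a_K=0$. On $I_j$ we have $a_j\le a\le a_{j-1}$. Therefore

$$\sum_{j\ge1}jw\,a_j\le\bar a\le\sum_{j\ge1}jw\,a_j+w\sum_{j\ge0}a_j. \tag{13}$$

In particular, $w\sum_{j\ge J}a_j\le\sqrt l\,\bar a$.

Let $x_j$ denote either $(\rho-\chi_j)_+$ or $(\tau_j-\rho)_+$. On $I_j$, it is at most $|\chi-\rho|$ or $|\tau-\rho|$, respectively. Since $\sum_{1\le j<J}1/j\le L$,

$$w\sum_{1\le j<J}x_j\le\sqrt{wL}\,\Big(\sum_{j\ge1}jw\,x_j^2\Big)^{1/2}\le\sqrt2\,\eta\sin A_c. \tag{14}$$

(2) *A bound on angles.* Suppose that $\theta(q)\ge c+\delta$, which forces $c+\delta\le1$. Summation by parts gives $\sum_ja_jq_j\ge(c+\delta)\sum_jjw\,a_j$. By (11) and (13),

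$$\sum_j\chi_jq_j\le\rho-\delta\bar a+w\sum_{j\ge0}a_j.$$

For $j<J$, write $a_j=c\bar a+\rho-\chi_j$. Using (14), $wJ\le4\sqrt l$ and $w(\rho-\chi_0)\le w\le\eta^2$, we obtain

$$\sum_j\chi_jq_j\le\rho-(\delta-5\sqrt l)\bar a+\sqrt2\,\eta\sin A_c+\eta^2. \tag{15}$$

Next, $(\tau_j-\rho)_+\le\tau_j-\sqrt\kappa\le Ba_j$. Using this for $j\ge J$ and (14) for $j<J$,

$$V_c:=\frac2{m+K}\sum_{j\ge1}(\tau_j-\rho)_+\le6B\sqrt l\,\bar a+6\sqrt2\,\eta\sin A_c. \tag{16}$$

Let $\mathcal G$ be the set of multiples of $\sqrt l$ in $(0,1)$, and define

$$X_c=\sum_j(\tau_j-\rho)Q_j-V_c,\qquad W=\max_{c\in\mathcal G}\frac{(X_c)_+}{\sin A_c+\eta},$$

with $W=0$ if $\mathcal G$ is empty. We have $2\sqrt{Q_jq_j}\le\tau_jQ_j+\chi_jq_j$. Sum over $j$ and apply (15) and (16). By the choice of $\delta$, the total coefficient of $\bar a$ is non-positive. For $c\in\mathcal G$, this leaves

$$2\{\cos A(Q,q)-\cos A_c\}\le(\sin A_c+\eta)(W+10\eta).$$

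Concavity of the sine gives $2(\cos x-\cos y)\ge(y-x)\sin y$ for $0\le x\le y\le\pi/2$. If $\sin A_c\ge\eta$, it follows that

$$A(Q,q)\ge A_c-2W-20\eta. \tag{17}$$

If $\sin A_c<\eta$, the right side is negative, so (17) still holds.

Now take any $q$. If $\theta(q)\ge\delta+\sqrt l$, apply (17) with the largest $c\in\mathcal G$ not exceeding $\theta(q)-\delta$. Otherwise use $\Psi_\sigma(f)\ge0$. Maximizing over $q$ gives

$$\Phi(Q)\le\Psi_\sigma(f)+12B\sqrt l+2\sigma(2W+20\eta). \tag{18}$$

(3) *The expectation of $W$.* The variable $(m+K)X_c$ is the conditional expectation, given the data and $Q$, of $\sum_j(\tau_j-\rho)G_j-(m+K)V_c$. The latter is at most

$$\sum_iZ_i\{\tau(p_i)-\rho\}+\sum_j(Z'_j-2)(\tau_j-\rho)_+.$$

For $z\le1/2$, $E(e^{zZ_1})=1/(1-z)\le1+z+2z^2$. For $0\le z\le1/2$, also $1/(1-z)\le e^{2z}$. Jensen's inequality and (12) thus give

$$E\exp\{\lambda(m+K)X_c\}\le\exp(2m\lambda^2\sin^2A_c),\qquad 0\le\lambda\le1/(2B).$$

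Choose $\lambda=\eta/\{2B(\sin A_c+\eta)\}$ and sum over $c\in\mathcal G$:

$$E\exp(W\sqrt{mL}/2)\le1+l^{-1/2}e^{L/2}\le e^L.$$

Hence $E(W)\le2\eta$. Taking expectations in (18), with $\sigma\eta=B\sqrt{lL}$ and $L\ge2$, proves the bound. ∎

### 7.5 Proof of $b\le C\sqrt{lL}$

Work in the configuration of (8). Put $x=(k+1)/m$ and $Y=\{x-\Phi(Q)\}_+$, and write $\|Y\|=(EY^2)^{1/2}$. For $\beta>0$, since $0\le Y\le x$,

$$\frac{x}{\Phi(Q)+\beta}\le\frac{x}{x+\beta-Y}\le\frac{x+Y+Y^2/\beta}{x+\beta}.$$

The last expression has expectation at most one if $\beta\ge2\|Y\|$. By Jensen's inequality, such a $\beta$ satisfies (8). It therefore suffices to prove $\|Y\|\le C\sqrt{lL}$ for every $k$. This is immediate for $k=0$. For $k\ge1$, we construct a vector $Q'$ close to $Q$ with $\theta(Q')$ not much below $k/m$.

(1) Let $p_1,\dots,p_k$ be the uniform $P$-values, and put

$$M(s)=\sum_{i\le k}Z_i1\{p_i>1-s\}-ks,\qquad \xi(s)=\sup_{s\le t\le1}|M(t)|/t.$$

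The process $M(t)/t$ is a martingale as $t$ decreases, and $E\{M(s)^2\}\le2ks$. Doob's inequality gives $E\{\xi(s)^2\}\le8k/s$.

Let $R$ be the largest integer with $2^R-1\le J$, so that $1\le R\le L$. For $r\le R$, block $r$ consists of the bins with $2^{r-1}\le j<2^r$. Put $y_r=s_{2^r-1}$. Then $y_0=0$, $4\le y_{r+1}/y_r\le6$ for $1\le r<R$, and $y_R\ge1/(48ml)$. Define

$$\nu_r=6y_r\xi(y_r)+|M(y_{r-1})|,\qquad\text{so that}\quad\|\nu_r\|\le18\sqrt{ky_r}.$$

Let $\Gamma_r$ be the total of $G$ on block $r$. Form $G'$ by rescaling each block to have total $\Gamma_r+\nu_r$, leaving the other bins unchanged. Put $S'=S+\sum_r\nu_r$ and $Q'=G'/S'$.

(2) We have $G_1+\dots+G_j\ge ks_j+M(s_j)$. The quantity $|M(s_j)|$ is at most $\nu_1$ for $j=1$, at most $\nu_r$ for $j$ in block $r+1$, and at most $s_j\xi(y_R)$ for $j\ge2^R$. So $G'_1+\dots+G'_j\ge s_j\{k-\xi(y_R)\}$ for every $j$, and

$$\theta(Q')\ge\frac{\{k-\xi(y_R)\}_+}{S'}\ge\frac km-\frac{\xi(y_R)+(S'-m)_+}{m}.$$

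The last fraction has norm at most $\sqrt{384\,l}+39/\sqrt m$, because $\|S-m\|\le3\sqrt m$ and $\sum_r\|\nu_r\|\le36\sqrt m$.

(3) By construction, $\Gamma_r+\nu_r\ge k(y_r-y_{r-1})\ge3ky_r/4$. Hence

$$D:=\sum_j\Big(\sqrt{G'_j}-\sqrt{G_j}\Big)^2\le\sum_r\frac{\nu_r^2}{\Gamma_r+\nu_r}$$

has expectation at most $432R$. Moreover,

$$\sin^2A(Q,Q')\le\min(1,D/S)\le2D/m+1\{S<m/2\},$$

and $\Pr(S<m/2)\le8/m$ by Chebyshev's inequality. Thus $\|2\sigma A(Q,Q')\|\le\pi\sqrt{872\,lL}$. Since $\Phi(Q)\ge\theta(Q')-2\sigma A(Q,Q')$ and $1/m\le l$, the bound on $\|Y\|$ follows. ∎

### 7.6 Proof of Theorem 3

We construct densities on which the best expectation of a $T_\varphi$ is more curved than the expectation of a single estimator can be.

(1) *The densities.* Take $l_0$ small enough that $d=\lfloor\log_4(1/l)\rfloor-8\ge L/2$. Put $v=1/(100m)$ and $e_j=2^{-10-j}$. Starting at 1 and moving left, take adjacent intervals $\Lambda_1,\dots,\Lambda_d$ of lengths $v/e_j^2$. Their total length is at most $1/(2\sigma^2)$.

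Let $h_j$ equal $e_j$ on the left half of $\Lambda_j$, $-e_j$ on its right half, and zero elsewhere. Put $r=\sum_je_j1_{\Lambda_j}$ and $\bar r=\int r$. For $t\in[0,1/3]^d$, define

$$f_t=1+\bar r-r+\sum_jt_jh_j.$$

Since $(4/3)e_{j+1}=(2/3)e_j$, this density is non-increasing. It is also at least $0.999$. The Cauchy–Schwarz inequality gives $\bar r^2\le dv/(2\sigma^2)$, so

$$\|f_t-1\|_2^2=v\sum_j(\gamma+t_j^2),\qquad \gamma=1-\frac{\bar r^2}{dv}\in[1/2,1].$$

In particular, $\sigma(f_t-1)\le\sigma\bar r\le\|f_t-1\|_2$. Thus $\varphi_t=1+\sigma(1-f_t)/\|f_t-1\|_2$ satisfies (2), and $E_{f_t}(T_{\varphi_t})=1-\sigma\|f_t-1\|_2$.

Write $\langle\cdot\rangle$ for the uniform average over $t$, and put $H=\sigma\sqrt{dv}=\sqrt{dl}/10$. By concavity, $\|f_t-1\|_2\ge\sqrt{v/d}\,\sum_j(\gamma+t_j^2)^{1/2}$. The second derivative of $(\gamma+t_j^2)^{1/2}$ is at least $2/3$, and $t_j$ has mean $1/6$ and variance $1/108$. Therefore

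$$\langle E_{f_t}(T_{\varphi_t})\rangle\le1-H\left(\sqrt{\gamma+1/36}+1/324\right). \tag{19}$$

(2) *An arbitrary estimator.* The function $\mu(t)=E_{f_t}(T)$ is a polynomial. Let $t^*=(1/6,\dots,1/6)$. Under the uniform density, $E(T)\ge1$. Integrating the Cramér–Rao inequality along the segment from this density to $f_{t^*}$ gives

$$\mu(t^*)\ge1-\frac{\sigma\|f_{t^*}-1\|_2}{\sqrt{0.999}}\ge1-H\left(\sqrt{\gamma+1/36}+0.0006\right). \tag{20}$$

We bound second derivatives in the manner of Bhattacharyya (1946). We have $\partial_j^2\mu=E_{f_t}(TU_j)$, where

$$U_j=\sum_{i\ne i'}\frac{h_j(p_i)h_j(p_{i'})}{f_t(p_i)f_t(p_{i'})}.$$

The $h_j$ have zero integrals and disjoint supports. So the $U_j$ are centred and uncorrelated, with variances at most $2(mv/0.999)^2$. For weights $0\le\omega_j\le1/2$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_j\omega_j\partial_j^2\mu\Big|\le\sqrt{ld/2}\;\frac{mv}{0.999}\le0.071H.$$

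Let $\zeta$ be uniform on $[-1,1]^d$. Integration by parts yields

$$\frac{\mathrm d}{\mathrm ds}E\{\mu(t^*+s\zeta)\}=s\,E\Big\{\sum_j\frac{1-\zeta_j^2}{2}\,\partial_j^2\mu(t^*+s\zeta)\Big\}.$$

Integrating over $0\le s\le1/6$ gives $\langle\mu\rangle\ge\mu(t^*)-0.001H$. With (19) and (20),

$$\langle E_{f_t}(T)-E_{f_t}(T_{\varphi_t})\rangle\ge0.001H=10^{-4}\sqrt{dl}.$$

Some $t$ reaches this average, and $d\ge L/2$. ∎

### 7.7 Proof of the corollary

Apply (9) to $f_\varepsilon=(1-\varepsilon)f+\varepsilon$, for which $A(f,f_\varepsilon)\le\arcsin\sqrt\varepsilon$. Both $\Psi_\sigma$ and $f\mapsto E_f(\hat\pi_0)$ are $2\sigma$-Lipschitz, so

$$0\le E_f(\hat\pi_0)-\Psi_\sigma(f)\le4\sigma\arcsin\sqrt\varepsilon+C\sqrt{lL/\varepsilon}.$$

Uniform convergence follows by letting $m\to\infty$ and then $\varepsilon\to0$.

Now take $\sigma=\sigma_n$. The objective in (5) is continuous in $u$, with limits $0$ and $1-2\sigma A(f,1)$ at the two ends. Hence the supremum in (4) is attained at some $g$.

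If $g$ is not uniform, then $\int\varphi_ng>g(1)$, because $\varphi_n>0$ almost everywhere. The strict inequality then follows from (10). If $g$ is uniform, put $A=A(f,1)>0$. By (3),

$$1-\int\varphi_nf=\int(\varphi_n-1)(1+\sqrt f)(1-\sqrt f)\le4\sigma\sin(A/2)<2\sigma A,$$

which is again the required inequality. ∎

### 7.8 Proof of the proposition

In (5), values $u\le f(1)$ contribute at most $f(1)$. Put $u=f(1)+\beta y^k$ and $I=\int_0^1(1-x^k)^2dx=2k^2/\{(k+1)(2k+1)\}$. As $y\to0$, the function $(u-f)_+$ is supported on an interval of length asymptotic to $y$. Hence $c=u/\int f\vee u$ satisfies $c-f(1)\sim\beta y^k$. By (12),

$$4\sin^2A_c\sim\frac{\int(u-f)_+^2}{f(1)}\sim\frac{\beta^2Iy^{2k+1}}{f(1)}.$$

The objective minus $f(1)$ is therefore

$$\beta y^k\left[1+o(1)-\sigma\{1+o(1)\}\sqrt{Iy/f(1)}\right],$$

where the $o(1)$ terms do not depend on $\sigma$. For $y$ bounded away from zero, $A_c$ is bounded away from zero, so these values do not matter for large $\sigma$. Maximizing at $\sigma\sqrt{Iy/f(1)}=2k/(2k+1)$ gives the first equivalence.

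For the second, $\int(1-p)^k\varphi_n(p)\,dp=(k+1)^{-n-1}$. On $[0,1-\varepsilon]$ we have $\varphi_n\le\{\ln(1/\varepsilon)\}^n/n!$, which is negligible in comparison. Only the behaviour of $f$ near 1 therefore contributes to the leading term. ∎
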